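\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MMC}{\mathrm{MMC}}
\DeclareMathOperator{\loss}{loss}

\title[Typical failure of the Monge ansatz]{On the typical non-existence of Monge solutions to multi-marginal optimal transport with quadratic cost and empirical marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Emami and Pass found three uniform three-point measures in the plane whose quadratic multi-marginal transport problem has no Monge solution. Such examples were rare in their experiments, and they proposed quantifying the error of the Monge ansatz. We prove that for large supports \emph{failure is the rule}. Let $N\ge3$ marginals be formed from independent samples of size $m$, drawn from arbitrary absolutely continuous laws on $\R^d$, $d\ge2$. Then a Monge solution exists with probability $e^{-\Theta(m)}$. Outside an event of exponentially small probability, every optimal plan splits a fixed positive fraction of the atoms, every Wasserstein barycenter has at least $(1+\varepsilon)m$ atoms and, if the laws have bounded support, the error of the ansatz has \emph{exact order $m^{-2/d}$}. The upper bound comes from a deterministic inequality which contains the existence theorem of Emami and Pass as the case $m=2$.
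\end{abstract}
\maketitle

\section{Introduction}
For probability measures $\mu_1,\dots,\mu_N$ on $\R^d$, let $\Pi(\mu_1,\dots,\mu_N)$ be the set of their couplings. Multi-marginal optimal transport with quadratic cost is the problem
\begin{equation}\label{eq:OT}
\OPT=\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\gamma,\qquad c(x_1,\dots,x_N)=\sum_{i<j}|x_i-x_j|^2 .
\end{equation}
It is equivalent to the \emph{Wasserstein barycenter} problem of Agueh and Carlier \cite{AC}. Namely, the minimum of $\nu\mapsto\sum_iW_2^2(\nu,\mu_i)$ is $\OPT/N$, and the minimizers are exactly the laws of $\frac1N\sum_ix_i$ under solutions of \eqref{eq:OT}; see \cite{ABM} for the discrete case.

For absolutely continuous marginals, the solution of \eqref{eq:OT} lies on a graph over the first variable \cite{GS}. In computations, however, such marginals are usually replaced by samples, that is, by members of the set $E_m=\{\frac1m\sum_{a=1}^m\delta_{x^a}:x^a\in\R^d\}$ of \emph{$m$-empirical measures}. For $\mu_i=\frac1m\sum_a\delta_{x_i^a}$, the \emph{Monge ansatz} allows only the couplings
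\[
\frac1m\sum_{a=1}^m\delta_{(x_1^{\sigma_1(a)},\dots,x_N^{\sigma_N(a)})},\qquad\sigma_1,\dots,\sigma_N\text{ permutations}.
\]
As in \cite{EP}, we write $\MMC$ for the least cost of such a coupling, so that a Monge solution exists exactly when $\MMC=\OPT$.

Equality always holds if $N=2$, by the Birkhoff--von Neumann theorem, and if $d=1$, by sorting. Friesecke \cite{Fr} showed that the ansatz can fail for three uniform marginals and other costs. For the quadratic cost, Emami and Pass \cite{EP} proved equality when $m=2$ and gave an example of strict inequality with $N=3$, $d=2$ and $m=3$; see also the NP-hardness result for sparse barycenters in \cite{BP}. At these parameter values only one in several thousand of their random instances lacked a Monge solution, and the errors were small. They raised the problem of estimating the error rigorously.

In this note we determine both how often the ansatz fails for large $m$ and by how much. Suppose that $N\ge3$, $d\ge2$, and that the $\mu_i$ come from independent samples of any absolutely continuous laws, equal or not. We show that
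\[
e^{-Cm}\le\mathbb P(\MMC=\OPT)\le e^{-\varepsilon m}.
\]
With probability at least $1-e^{-\varepsilon m}$, every solution of \eqref{eq:OT} splits more than $\varepsilon m$ atoms of each marginal and, when the laws have bounded support,
\[
\varepsilon m^{-2/d}\le\MMC-\OPT\le Cm^{-2/d}.
\]
For each pair $(N,d)$, therefore, the ansatz either holds always or fails for all but an exponentially small proportion of large samples.

To our knowledge, it was not previously known even that the probability above tends to zero. The work on random multi-index assignment in \cite{FS,FPT} concerns costs built from independent weights. Closest in spirit is the work of Frieze and Pegden \cite{FP}, who separate the random Euclidean travelling salesman problem from its linear relaxation by finding many copies of a local obstruction. In our problem an obstruction consists of $N$ clusters, which may be far apart, and it matters only if the optimal plan sends these clusters to one another. This depends on the entire sample. We therefore insert obstructions along the optimal plan and count the ways of removing them, an idea familiar from Kesten's pattern theorem \cite{Ke}. Dual potentials control the effect of each insertion on the rest of the problem.

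The upper bound on the error is deterministic and simpler. It uses randomized Birkhoff--von Neumann rounding, which Kuroki and Matsui \cite{KM} applied to this cost, and approximation by uniform discrete measures, studied in \cite{Ch,Se}. It carries a factor $\frac{m-2}{m-1}$, and so includes the case $m=2$ proved in \cite{EP}.

\section{Non-existence of Monge solutions for random $m$-empirical marginals in $\R^d$}
A coupling \emph{splits} an atom if that atom occurs in at least two points of the support of the coupling.

\begin{theorem}\label{thm:main}
Let $N\ge3$ and $d\ge2$, and let $\rho_1,\dots,\rho_N$ be absolutely continuous probability measures on $\R^d$. Let $\mu_i=\frac1m\sum_{a=1}^m\delta_{x_i^a}$, where the points $x_i^a\sim\rho_i$ are all independent. There is $\varepsilon>0$, depending only on $\rho_1,\dots,\rho_N$, such that for all large $m$ the following holds with probability at least $1-e^{-\varepsilon m}$. Every $\gamma\in\Pi(\mu_1,\dots,\mu_N)$ which splits at most $\varepsilon m$ atoms of $\mu_1$ satisfies
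\[
\int c\,d\gamma\ge\OPT+\varepsilon m^{-2/d}.
\]
In particular, $\MMC\ge\OPT+\varepsilon m^{-2/d}$, and every solution of \eqref{eq:OT} splits more than $\varepsilon m$ atoms of $\mu_1$.
\end{theorem}

In the proof we give each atom unit mass. A \emph{configuration} $\omega$ of size $n$ consists of $N$ \emph{clouds}, each of $n$ labelled atoms in $\R^d$; different atoms may have the same position. A \emph{subconfiguration} keeps equally many atoms from each cloud. A \emph{tuple} $x=(x_1,\dots,x_N)$ has one atom from each cloud. A \emph{plan} is a nonnegative weight $\gamma$ on tuples which gives each atom total weight $1$. Tuples of weight $1$ are called \emph{whole}. An atom is unsplit exactly when it lies in a whole tuple, so all clouds have the same number $s(\gamma)$ of split atoms. A \emph{matching} is a plan with $s(\gamma)=0$. Put
\[
b(x)=\sum_{i<j}x_i\cdot x_j,\qquad S(x)=\sum_jx_j,\qquad S_i(x)=S(x)-x_i,
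\]
\[
V(\omega)=\max_{\text{plans }\gamma}\sum_x\gamma(x)b(x),\qquad
\loss(\gamma)=V(\omega)-\sum_x\gamma(x)b(x),\qquad
\Gamma(\omega)=\min_{\text{matchings }\gamma}\loss(\gamma).
\]
Since $c=(N-1)\sum_i|x_i|^2-2b$, the coupling $\gamma/n$ has cost $\OPT+2\loss(\gamma)/n$. The gap $\Gamma$ is continuous in the positions of the atoms. It is unchanged when any cloud is translated, and is multiplied by $t^2$ when $\omega$ is dilated by $t$.

A \emph{potential} is a function $u$ on the atoms whose \emph{reduced cost} $r(x)=\sum_iu(x_i)-b(x)$ is nonnegative on every tuple. By linear programming duality, $V(\omega)$ is the minimum, over potentials, of the sum of $u$ over all atoms. Hence every plan satisfies
\begin{equation}\label{eq:dual}
\sum_x\gamma(x)r(x)\ge\loss(\gamma),\quad\text{with equality if $u$ is optimal.}
\end{equation}
Exchanging the $i$th atoms of two tuples $x,w$ produces two tuples of nonnegative reduced cost, so
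\begin{equation}\label{eq:swap}
(w_i-x_i)\cdot(S_i(x)-S_i(w))\le r(x)+r(w).
\end{equation}
The left side equals $|w_i-x_i|^2+(w_i-x_i)\cdot(S(x)-S(w))$, and consequently
\begin{equation}\label{eq:lip}
|w_i-x_i|\le|S(x)-S(w)|+\sqrt{r(x)+r(w)}.
\end{equation}

We first construct an obstruction which survives when some of its atoms are matched elsewhere. This is the only place where $N\ge3$ and $d\ge2$ are needed.

\begin{lemma}\label{lem:robust}
For every integer $L\ge1$ there is a configuration of some size $k>L$ in which every subconfiguration of size at least $k-L$ has $\Gamma>0$.
\end{lemma}
\begin{proof}
By \cite[Example 1]{EP}, there is a configuration $P$ of size $3$ with $\Gamma(P)>0$ when $N=3$ and $d=2$. The same follows in general by embedding $\R^2$ in $\R^d$ and putting all atoms of the additional clouds at the origin, which does not change $b$. For $t\ge0$, let $P_t$ be the union of the $\ell^2$ copies $q+tP$, $q\in\{1,\dots,\ell\}^2$, where $\ell$ is an integer with
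\[
\ell^2>NL+2N^3L^2(L+1)\ell .
\]
We claim that $P_t$ has the required property for small $t>0$. If not, then along some sequence $t\to0^+$ a subconfiguration, missing at most $L$ atoms per cloud, has a matching of zero loss. Passing to a subsequence, the deleted labels and the matching do not depend on $t$. By continuity, this matching is also optimal at $t=0$.

We bound its total cost $\sum c(x)$ at $t=0$. Each cloud then has three atoms at every grid point, apart from at most $L$ deleted ones. The first cloud can be turned into the $i$th by at most $L$ moves, each transferring one unit from a grid point with a surplus to one with a deficit. At most $L$ grid points are empty at any stage. To carry out a move, take a shortest lattice path between the two points and shift one atom from each occupied point of the path to the next occupied point, ending at the target. The shifts have lengths at most $L+1$ and total length at most $2\ell$, so their squares sum to at most $2\ell(L+1)$. By the triangle inequality in Euclidean space, composing the moves gives a bijection between the two clouds with $\sum|x_1-x_i|^2\le2L^2(L+1)\ell$. As $c(x)\le N\sum_i|x_i-x_1|^2$, the optimal total cost is at most $2N^2L^2(L+1)\ell$.

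A tuple meeting more than one copy of $P$ has $c\ge1$ at $t=0$, and meets at most $N$ copies. By the choice of $\ell$, some copy meets no such tuple of our matching and has no deleted atom. It is thus matched within itself. The restriction of an optimal plan is optimal, so $t^2\Gamma(P)=0$ for some $t>0$, a contradiction.
\end{proof}

We now fix the scale. Let $\Omega=[0,1)^d$ and $\delta=1/(12N)$. After a common translation and dilation, we may assume that $\rho_i(\Omega)\ge1-\delta$ for all $i$. Set $h=1/\lceil m^{1/d}\rceil$, so that $2^{-d}\le mh^d\le1$, and divide $\Omega$ into $h^{-d}$ \emph{cells} $q+[0,h)^d$. By absolute continuity, we can choose $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
\rho_i(Q)\le\delta\ \text{ for all $i$ whenever }|Q|\le\theta,\qquad 2^d\theta\log(e/\theta)\le\frac1{16N^2}.
\end{equation}
All constants below are independent of $m$, and $m$ is assumed large. The next lemma says that every potential is regular at scale $h$ in most cells.

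\begin{lemma}\label{lem:regular}
There is $B=B(N,d,\theta)$ with the following property. Given a configuration and a potential, let $Z$ be the set of tuples $z\in\Omega^N$ with $r(z)=0$. For each $i$ there are at most $\theta h^{-d}/2$ \emph{exceptional} cells such that, whenever $z\in Z$ and $z_i$ lies in none of them,
\begin{equation}\label{eq:reg}
|S_i(x)-S_i(z)|\le Bh+\frac{r(x)}{2Nh}\quad\text{for every tuple $x$ containing the atom $z_i$.}
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $Z\ne\emptyset$. Fix $i$ and consider the convex function
\[
U(y)=\max_{\text{tuples }x}\{u(x_i)-r(x)+S_i(x)\cdot(y-x_i)\},\qquad y\in\R^d .
\]
If $y$ is an atom of cloud $i$, the expression in braces equals $u(y)-r(x')$, where $x'$ is $x$ with its $i$th atom replaced by $y$. So for $z\in Z$ we have $U(z_i)=u(z_i)$ and $S_i(z)\in\partial U(z_i)$. If $x$ contains $z_i$ and $\xi\in\R^d$, testing $U(z_i+\xi)$ with $x$ and $U(z_i-\xi)$ with $z$ gives
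\begin{equation}\label{eq:second}
\xi\cdot(S_i(x)-S_i(z))\le r(x)+U(z_i+\xi)+U(z_i-\xi)-2U(z_i).
\end{equation}

Let $H$ be the convex hull of $\{z_i:z\in Z\}$. Fix $z'\in Z$ and put $\tilde U(y)=U(y)-U(z_i')-S_i(z')\cdot(y-z_i')\ge0$. For $z\in Z$ we have $\tilde U(z_i)\le(S_i(z)-S_i(z'))\cdot(z_i-z_i')\le Nd$, so $\tilde U\le Nd$ on $H$.

For $\lambda\in(0,1)$, the $3\lambda$-neighbourhood of the boundary of a convex subset of $\Omega$ has volume at most $C_d\lambda$. Choose $\lambda$ with $C_d\lambda\le\theta/4$. Call $q\in h\mathbb Z^d$ \emph{deep} if the closed ball of radius $2\lambda$ about $q$ lies in $H$. A cell which meets $H$, and whose corner $q$ is not deep, lies within $3\lambda$ of $\partial H$. There are at most $\theta h^{-d}/4$ such cells, and we declare them exceptional.

Within distance $\lambda$ of a deep point, all subgradients of $\tilde U$ have norm at most $Nd/\lambda$. Let $A=3Nd$, so that $Ah\le\lambda$ for large $m$, and set
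\[
D(q)=\sum_{j=1}^d\big[\tilde U(q+Ahe_j)+\tilde U(q-Ahe_j)-2\tilde U(q)\big].
\]
Each bracket is nonnegative. On a lattice line in direction $e_j$ the deep points are consecutive. The sum of the $j$th bracket over them telescopes to at most $2A$ first differences, each of size at most $AhNd/\lambda$. Therefore
\[
\sum_{q\text{ deep}}D(q)\le2A^2Nd^2\lambda^{-1}h^{2-d}.
\]
With $B=8A^2Nd^2/(\lambda\theta)$, at most $\theta h^{-d}/4$ deep points have $D(q)>Bh^2$. We declare their cells exceptional as well.

Finally, let $z\in Z$ with $z_i$ in a non-exceptional cell with corner $q$. Subtract from $\tilde U$ a supporting affine function at $q$. The result is nonnegative, and is at most $D(q)\le Bh^2$ at the points $q\pm Ahe_j$, hence on their convex hull. This hull contains the ball of radius $2Nh$ about $z_i$. For $|\xi|=2Nh$, the right side of \eqref{eq:second} is thus at most $r(x)+2Bh^2$, which gives \eqref{eq:reg}.
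\end{proof}

Define, in this order,
\begin{gather*}
M=(4d+1)N(B+2N),\qquad \Lambda=4\sqrt d\,(M+2N)+2N+3+\sqrt{2M},\\
L_0=\lceil8(2\Lambda+11)^d/\theta\rceil,\qquad L=N(L_0+2d).
\end{gather*}
Let $(p_i^a)_{i\le N,\,a\le k}$ be the configuration of Lemma \ref{lem:robust} for this $L$, dilated so that $|p_i^a|\le\eta/2$, where $\eta=\min\{1/k,1/(4\sqrt d)\}$. By continuity there are $\tau\in(0,\eta/2)$ and $\kappa>0$ such that, if each atom is moved by at most $\tau$, all subconfigurations of size at least $k-L$ still have $\Gamma\ge\kappa$. Put $K=k+2d$, and let $p^{k+1},\dots,p^K$ be the tuples $(v,\dots,v)$ with $v\in\{\pm e_1,\dots,\pm e_d\}$.

An array $G=(g_i^a)_{i\le N,\,a\le K}$ is \emph{placed at} $z\in(\R^d)^N$ if
\[
|g_i^a-z_i-hp_i^a|<\tau h\qquad\text{for all }i,a.
\]
Its \emph{rows} are the tuples $g^a=(g_1^a,\dots,g_N^a)$. The first $k$ rows form its \emph{core}, and the others are its \emph{guards}. Note that $|g_i^a-z_i|<\eta h$ in the core, and $|g_i^a-z_i|<2h$ always.

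A \emph{trap} in a configuration $\omega$ is an array $G$, listing $K$ distinct atoms from each cloud, such that for some $z\in(\R^d)^N$:
\begin{enumerate}
\item[(a)] $G$ is placed at $z$;
\item[(b)] for each $i$, at most $L_0$ atoms of cloud $i$ outside $G$ lie within $(\Lambda+4)h$ of $z_i$;
\item[(c)] $V(\omega)\le V(\omega\setminus G)+\sum_{a=1}^Kb(g^a)+Mh^2$.
\end{enumerate}
These conditions are semialgebraic, hence measurable. Let $T(\omega)$ be the number of traps, and put
\[
\Phi(\omega)=\min_{\text{plans }\gamma}\big\{s(\gamma)+h^{-2}\loss(\gamma)\big\}.
\]
One may minimize by first choosing the whole tuples and then completing the plan optimally, so the minimum is attained and $\Phi$ is continuous. Adding the rows of $G$ to a plan for $\omega\setminus G$ and using (c), we see that
\begin{equation}\label{eq:step}
\Phi(\omega)\le\Phi(\omega\setminus G)+M\qquad\text{for every trap $G$ in $\omega$.}
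\end{equation}

\begin{lemma}\label{lem:count}
There is a constant $C_1$ such that $T(\omega)\le C_1\Phi(\omega)$ for every configuration $\omega$.
\end{lemma}
\begin{proof}
Fix an optimal potential $u$ for $\omega$ and a plan $\gamma$ attaining $\Phi(\omega)$. Let $G$ be a trap, with $z$ as in the definition. The sum of $u$ over $\omega\setminus G$ is at least $V(\omega\setminus G)$, so (c) gives $\sum_ar(g^a)\le Mh^2$. In particular,
\begin{equation}\label{eq:rows}
r(g^a)\le Mh^2\qquad\text{for every row of every trap.}
\end{equation}
We claim that, for any tuple $x$,
\begin{equation}\label{eq:confine}
x\text{ meets the core of }G\text{ and }r(x)\le Mh^2\quad\Longrightarrow\quad|x_j-z_j|\le\Lambda h\ \text{ for all }j.
\end{equation}
Let $x_i$ be a core atom and put $\Delta=S_i(x)-S_i(z)$. Choose $v\in\{\pm e_1,\dots,\pm e_d\}$ with $v\cdot\Delta\ge|\Delta|/\sqrt d$, and let $w$ be the corresponding guard. Then $|w_i-x_i-hv|\le h/(2\sqrt d)$, so \eqref{eq:swap} and \eqref{eq:rows} give
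\[
\frac{h|\Delta|}{2\sqrt d}\le(w_i-x_i)\cdot\Delta\le2Mh^2+|w_i-x_i|\,|S_i(w)-S_i(z)|\le(2M+4N)h^2 .
\]
Thus $|\Delta|\le4\sqrt d(M+2N)h$. Also $|S(x)-S(w)|\le|\Delta|+(2N+1)h$. Now \eqref{eq:lip}, together with $|w_j-z_j|\le2h$, proves \eqref{eq:confine}.

Let $\kappa_0=\min\{1,M,\kappa/k\}$. Call an atom \emph{marked} if it is split by $\gamma$, or lies in a whole tuple of $\gamma$ with $r\ge\kappa_0h^2$. By the equality in \eqref{eq:dual}, at most $N\Phi(\omega)/\kappa_0$ atoms are marked.

The core of $G$ contains a marked atom. Suppose not. Then its $k$ atoms in the first cloud lie in $k$ disjoint whole tuples, to which \eqref{eq:confine} applies. By (b), these tuples contain in total at most $N(L_0+2d)=L$ atoms outside the core. At least $k-L$ of them therefore lie entirely in the core, and they form a matching of a subconfiguration with $\Gamma\ge\kappa h^2$. The restriction of $u$ is a potential for this subconfiguration. By \eqref{eq:dual}, one of these tuples has $r\ge\kappa h^2/k$, a contradiction.

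Finally, suppose that the core of a trap $G'$ shares an atom with the core of $G$. By \eqref{eq:rows}, we may apply \eqref{eq:confine} to the row of $G'$ through that atom. Hence, for each $j$, all atoms of $G'$ in cloud $j$ lie within $(\Lambda+4)h$ of $z_j$. By (b), there are at most $(K+L_0)^{NK}$ possibilities for $G'$. Each marked atom thus lies in the cores of at most this many traps, and we may take $C_1=N(K+L_0)^{NK}/\kappa_0$.
\end{proof}

We next show that a random configuration has many places where a trap can be inserted. Let $f_i$ be the density of $\rho_i$. By the Lebesgue differentiation theorem, for almost every $y$ the $\rho_i$-measure of the ball of radius $\tau h$ about $y+hp_i^a$, divided by its volume, tends to $f_i(y)$ as $h\to0$. Since $f_i>0$ holds $\rho_i$-almost everywhere, there is $\alpha>0$ such that, for large $m$, the sets
\[
F_i=\big\{y:\ \rho_i(\{y':|y'-y-hp_i^a|<\tau h\})<\alpha h^d\text{ for some }a\le K\big\}
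\]
satisfy $\rho_i(F_i)\le\delta$.

Call a configuration of size $n$ \emph{typical} if, for each $i$ and each union $Q$ of at most $\theta h^{-d}$ cells, at most $n/(2N)$ atoms of cloud $i$ lie in $\Omega^c\cup F_i\cup Q$. Let $\omega_n$ be the random configuration of size $n$ with independent atoms, those of cloud $i$ having law $\rho_i$. Each of the sets just considered has $\rho_i$-measure at most $3\delta=1/(4N)$. By Hoeffding's inequality, it contains too many atoms with probability at most $e^{-n/(8N^2)}$. By \eqref{eq:theta}, the number of choices of $Q$ is at most $(e/\theta)^{\theta h^{-d}}\le e^{m/(16N^2)}$. Hence
\begin{equation}\label{eq:typical}
\mathbb P(\omega_n\text{ is not typical})\le Ne^{-m/(16N^2)}\qquad\text{for }n\ge m.
\end{equation}

\begin{lemma}\label{lem:insert}
There is a constant $c_1>0$ with the following property. Let $\omega$ be a typical configuration of size $n\in[m,2m]$, and let $G=(g_i^a)_{i\le N,\,a\le K}$ have independent entries $g_i^a\sim\rho_i$. Then $G$ is a trap in $\omega\cup G$ with probability at least $c_1m^{1-NK}$.
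\end{lemma}
\begin{proof}
Fix an optimal plan $\gamma$ and an optimal potential $u$ for $\omega$, so that $r=0$ on the support of $\gamma$. Call a cell \emph{crowded} for $i$ if more than $L_0$ atoms of cloud $i$ lie within $(\Lambda+4)h$ of it. Each atom is that close to at most $(2\Lambda+11)^d$ cells, and $n\le2h^{-d}$. So at most $\theta h^{-d}/4$ cells are crowded for $i$.

Call a tuple $z$ \emph{good} if it belongs to the set $Z$ of Lemma \ref{lem:regular} and, for every $i$, the atom $z_i$ avoids $F_i$ and all cells that are exceptional or crowded for $i$. The first atoms of good tuples occupy more than $\theta h^{-d}/4$ cells. Otherwise, let $Q_i$ be the union of the cells that are exceptional or crowded for $i$, and add these occupied cells to $Q_1$. Each $Q_i$ has at most $\theta h^{-d}$ cells, and every tuple $x$ in the support of $\gamma$ has $x_i\in\Omega^c\cup F_i\cup Q_i$ for some $i$. Since $\omega$ is typical, the total weight $n$ of $\gamma$ would be at most $n/2$.

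We can thus select at least $\theta m/4$ good tuples whose first atoms lie in distinct cells. The array $G$ is placed at any given one of them with probability at least $(\alpha h^d)^{NK}$. It is placed at no more than $3^d$ of them at once, since placement forces $|g_1^1-z_1|<h$. So $G$ is placed at some good tuple with probability at least $c_1m^{1-NK}$, where $c_1=\frac14\theta\,3^{-d}(2^{-d}\alpha)^{NK}$.

Suppose that $G$ is placed at a good tuple $z$. Then (a) and (b) hold, and it remains to check (c). Extend $u$ to each new atom $y$ of cloud $i$ by
\[
u(y)=u(z_i)+S_i(z)\cdot(y-z_i)+(B+N)h|y-z_i| .
\]
Let $x$ be a tuple of $\omega\cup G$, and let $I$ be the set of indices for which $x_i$ is new. For $i\in I$ put $\xi_i=x_i-z_i$, so that $|\xi_i|\le2h$. Let $\hat x$ be the tuple of $\omega$ obtained by replacing each new $x_i$ by $z_i$. Expanding $b$ gives
\begin{equation}\label{eq:expand}
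r(x)=r(\hat x)-\sum_{i\in I}\xi_i\cdot(S_i(\hat x)-S_i(z))-\sum_{\substack{i,j\in I\\ i<j}}\xi_i\cdot\xi_j+(B+N)h\sum_{i\in I}|\xi_i| .
\end{equation}
By \eqref{eq:reg}, the first sum is at most $r(\hat x)+Bh\sum_I|\xi_i|$. The second has absolute value at most $Nh\sum_I|\xi_i|$. Thus $r(x)\ge0$, and the extension is a potential.

For a row of $G$ we have $\hat x=z$, so \eqref{eq:expand} gives $r(g^a)\le(B+2N)h\sum_i|g_i^a-z_i|$. Summing over the core and the guards, and using $k\eta\le1$,
\[
\sum_ar(g^a)\le(B+2N)N(k\eta+4d)h^2\le Mh^2 .
\]
The sum of $u$ over $\omega\cup G$ is $V(\omega)+\sum_a(b(g^a)+r(g^a))$, and it bounds $V(\omega\cup G)$ from above. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Keep $m$ and $h$ fixed, and write $\pi(n,t)=\mathbb P(\Phi(\omega_n)\le t)$. Let $m\le n\le2m$ and $t\ge0$. There are $((n+K)!/n!)^N\ge m^{NK}$ ways to choose an array of distinct atoms in $\omega_{n+K}$. For each choice, the remaining atoms are distributed as $\omega_n$ and are independent of the array. Using Lemma \ref{lem:count} for the first inequality below, and \eqref{eq:step}, \eqref{eq:typical} and Lemma \ref{lem:insert} for the second, we obtain
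\[
C_1(t+M)\,\pi(n+K,t+M)\ge\mathbb E\big[T(\omega_{n+K})\mathbf 1_{\{\Phi(\omega_{n+K})\le t+M\}}\big]\ge c_1m\big(\pi(n,t)-Ne^{-m/(16N^2)}\big).
\]
Let $\beta=c_1/(4C_1)$. Whenever $t+M\le2\beta m$, it follows that
\[
\pi(n,t)\le Ne^{-m/(16N^2)}+\tfrac12\pi(n+K,t+M).
\]
Starting from $(n,t)=(m,\beta m)$, we may apply this $J=\lfloor m\min\{\beta/M,1/K\}\rfloor$ times. The result is
\[
\mathbb P(\Phi(\omega_m)\le\beta m)\le2Ne^{-m/(16N^2)}+2^{-J}.
\]
If $\Phi(\omega_m)>\beta m$, every plan with $s(\gamma)\le\beta m/2$ has $\loss(\gamma)\ge\beta mh^2/2$. The corresponding coupling then has cost at least $\OPT+\beta h^2\ge\OPT+\frac\beta4m^{-2/d}$. The sample points are almost surely distinct, so the theorem follows for sufficiently small $\varepsilon$.
\end{proof}

Any $m$-empirical marginals have a barycenter with at most $N(m-1)+1$ atoms \cite{ABM}. For random marginals, an excess over $m$ which is linear in $m$ cannot be avoided.

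\begin{corollary}
In the setting of Theorem \ref{thm:main}, with probability at least $1-e^{-\varepsilon m}$ every Wasserstein barycenter of the $\mu_i$ has at least $(1+\varepsilon)m$ atoms.
\end{corollary}
\begin{proof}
An optimal plan splitting more than $\varepsilon m$ atoms of $\mu_1$ has at least $(1+\varepsilon)m$ tuples in its support. An optimal potential has $r=0$ on this support, so $S$ is injective there by \eqref{eq:lip}. Every barycenter is the image of an optimal coupling under $S/N$.
\end{proof}

\section{Existence of nearly optimal Monge couplings for $m$-empirical marginals in $\R^d$}
We turn to bounds in the opposite direction. Write $W_2(\nu,E_m)=\inf_{\nu'\in E_m}W_2(\nu,\nu')$.

\begin{theorem}\label{thm:upper}
Let $m\ge2$, let $\mu_1,\dots,\mu_N\in E_m$, and let $\nu$ be any of their barycenters. Then
\begin{equation}\label{eq:upper}
\MMC-\OPT\le\frac{m-2}{m-1}\,N^2\,W_2^2(\nu,E_m).
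\end{equation}
If $d\ge2$ and the $\mu_i$ are supported in a cube of side $R$, then $W_2^2(\nu,E_m)\le C_dR^2m^{-2/d}$, where $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
Let $X$ be a random tuple whose law solves \eqref{eq:OT} and for which $S/N=S(X)/N$ has law $\nu$. Let $\nu'=\frac1m\sum_a\delta_{y_a}$. By gluing, there is a uniform random index $J\in\{1,\dots,m\}$ with $\mathbb E|S/N-y_J|^2=W_2^2(\nu,\nu')$. Put
\[
\bar S_a=\mathbb E[S\mid J=a],\qquad v_a=\mathbb E\big[|S-\bar S_a|^2\mid J=a\big],\qquad v=\frac1m\sum_av_a .
\]
Then $v\le N^2W_2^2(\nu,\nu')$. After relabelling, we may assume that $v_1\ge v$.

For each $i$, the matrix $\big(\mathbb P(X_i=x_i^{a'}\mid J=a)\big)_{a,a'}$, with atoms distinguished by their labels, is doubly stochastic. By the Birkhoff--von Neumann theorem there is a random permutation $\sigma_i$ such that, for every $a$, the atom $x_i^{\sigma_i(a)}$ has the law of $X_i$ given $J=a$. We couple these permutations as follows. First draw the tuple $(x_i^{\sigma_i(1)})_{i\le N}$ from the law of $X$ given $J=1$. Then complete each $\sigma_i$ according to its conditional law given $\sigma_i(1)$.

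The vectors $Y_a=\sum_ix_i^{\sigma_i(a)}-\bar S_a$ have mean zero, and $\mathbb E|Y_1|^2=v_1$. Their sum does not depend on the permutations, so it vanishes. By the Cauchy--Schwarz inequality, $\sum_a|Y_a|^2\ge\frac m{m-1}|Y_1|^2$. Since $c=N\sum_i|x_i|^2-|S|^2$, the expected cost of the resulting Monge coupling exceeds $\OPT$ by
\[
v-\frac1m\sum_a\mathbb E|Y_a|^2\le v-\frac{v_1}{m-1}\le\frac{m-2}{m-1}\,v .
\]
Taking the infimum over $\nu'$ proves \eqref{eq:upper}.

The last assertion follows from the standard space-filling curve argument. There is a surjection $\varphi$ from $[0,1]$ onto the cube with $|\varphi(t)-\varphi(t')|^2\le C_dR^2|t-t'|^{2/d}$; see \cite{Mi}. Lift the finitely supported measure $\nu$ to $[0,1]$, and cut the lift into $m$ consecutive pieces of mass $1/m$. These lie in intervals of lengths $t_a$ with $\sum_at_a\le1$. Collapse each piece to one point of its interval and apply $\varphi$. By concavity of $t\mapsto t^{2/d}$,
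\[
W_2^2(\nu,E_m)\le\frac{C_dR^2}{m}\sum_at_a^{2/d}\le C_dR^2m^{-2/d}.\qedhere
\]
\end{proof}

For $m=2$, inequality \eqref{eq:upper} is \cite[Theorem 1]{EP}. We can now show that both rates in Theorem \ref{thm:main} are optimal.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem \ref{thm:main}, there is a constant $C$ such that, for all large $m$,
\[
e^{-Cm}\le\mathbb P\big(\text{problem \eqref{eq:OT} has a Monge solution}\big)\le e^{-\varepsilon m}.
\]
If the $\rho_i$ have bounded support then, with probability at least $1-e^{-\varepsilon m}$, every barycenter $\nu$ satisfies
\[
\varepsilon m^{-2/d}\le\MMC-\OPT\le N^2W_2^2(\nu,E_m)\le Cm^{-2/d}.
\]
\end{corollary}
\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:upper}, only the lower bound on the probability remains. Choose $\alpha'>0$ so that each set $\{f_i\ge\alpha'\}$ has positive volume. By aligning density points of these sets, we find vectors $t_i$ and a set $A\subset[0,1)^d$ of volume $w>0$ with $f_i\ge\alpha'$ on $A+t_i$ for all $i$.

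Divide $[0,1)^d$ into $\ell^d$ equal cubes, where $\ell=\lceil(d+1)(2m/w)^{1/d}\rceil$. At least $w\ell^d/2$ of them meet $A$ in volume at least $w\ell^{-d}/2$. Among these are $m$ cubes $Q_1,\dots,Q_m$ whose indices agree modulo $d+1$ in every coordinate. Their mutual distances are at least $d/\ell$, and their diameters are $\sqrt d/\ell$.

With probability at least
\[
\big(m!\,(\alpha'w\ell^{-d}/2)^m\big)^N\ge e^{-Cm},
\]
the $i$th sample has exactly one point in each $Q_a+t_i$, for every $i$. Translate the $i$th sample by $-t_i$, which does not affect optimality. Matching the points cube by cube now pairs every atom with a nearest atom of every other cloud. This Monge coupling minimizes each term $\int|x_i-x_j|^2d\gamma$ separately, so it solves \eqref{eq:OT}.
\end{proof}

\section{Discussion}
These results bear on the two numerical observations made in \cite{EP}.
\begin{enumerate}
\item The rarity of counterexamples is a feature of small supports. For any fixed absolutely continuous laws, with $N\ge3$ and $d\ge2$, it is the instances with a Monge solution that become exponentially rare. The same is true for weighted barycenters. The cost $\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2$, with $\lambda_i>0$, reduces to ours by the substitution $x_i\mapsto\lambda_ix_i$, up to terms fixed by the marginals.
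\item Whether the relative error is small depends on the laws. If they have bounded support and are not all equal, then $\OPT$ converges almost surely to a positive limit, and the relative error has order $m^{-2/d}$. If they are all uniform on a cube and $d\ge3$, then $\mathbb E\,\OPT\le N\sum_i\mathbb E\,W_2^2(\rho_i,\mu_i)=O(m^{-2/d})$ by the classical matching estimate (see \cite{GT}). Theorem \ref{thm:main} then gives $\liminf_m\mathbb E\,\MMC/\mathbb E\,\OPT>1$, so the ansatz is not even asymptotically exact.
\end{enumerate}
The constant $\varepsilon$ produced by our proof is extremely small, and the proof gives no realistic estimate of the sample size at which failure becomes likely. It would be interesting to know whether $m^{2/d}(\MMC-\OPT)$ and the fraction of split atoms converge, and to estimate their limits.

\end{document}
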